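# Bayes Estimators Can Match Empirical Bayes Estimators Exponentially Fast, and No Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes (EB) estimation is a standard way to tune a family of weighting functions from data. For linear regression with $N$ samples, Ju et al. recently showed that the upper envelope of the family yields a generalized Bayes estimator whose mean squared error (MSE) is within $o(N^{-2})$ of that of the EB estimator. This paper determines how small the difference can be made. For the envelope, it has a term of order $N^{-3}$, which is computed and is positive in ridge regression. A new weighting function is then constructed, which depends on the regression matrix but not on the outputs or the true parameter. It reduces the difference to $O(N^{-1-k/2})$ for families with $k\ge3$ continuous derivatives, and to $e^{-cN}$ for analytic families, such as the usual Gaussian kernel families and the Student-$t$ family. Conversely, under a condition satisfied by standard scale families, every weighting function leaves a difference of at least $e^{-CN}$ somewhere in any given ball of parameters. The new estimator remains second-order sensitive to hyper-parameter perturbations.

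## I. Introduction

Empirical Bayes estimation [5], [6] selects a weighting function (prior) from a parametrized family, most often by maximizing the marginal likelihood, and then applies the Bayes rule. Kernel-based regularization in system identification is an important instance [7]. Because the selection uses the data, an EB estimator is usually not the Bayes estimator of any weighting function [8], [9]. One may then ask how closely a Bayes estimator can reproduce it.

The excess mean squared error (XMSE) of [2] compares estimators at order $N^{-2}$. It was used in [3] to match EB ridge regression by Bayes estimators, and in [4] to combine the EB and maximum likelihood (ML) estimators. The most general matching result is due to Ju, Wang, He, Wahlberg and Hjalmarsson [1, Theorem 2]: for a general family and a general Gram matrix limit, the upper envelope of the family gives the same XMSE as EB. Related work treats the merging of Bayes and EB posteriors [10], and priors whose posterior mean matches an ML or maximum a posteriori estimator to a fixed order [11], [12].

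This paper improves the error $o(N^{-2})$ in [1, Theorem 2] to an exponentially small one, and shows that this order is optimal. Its contributions are as follows.

1) The leading error of the envelope is computed (Theorem 1).
2) A single explicit weighting function is shown to attain an MSE difference $O(N^{-1-k/2})$ for $C^k$ families and $e^{-cN}$ for analytic families (Theorem 2). The estimates themselves are close, not only their MSEs.
3) A lower bound $e^{-CN}$ is proved for arbitrary weighting functions (Theorem 3). At a tie between hyper-parameters, both constructions are shown to beat EB at order $N^{-3/2}$ (Theorem 4).
4) The second-order local sensitivity in [1, Theorem 3] is shown to persist (Theorem 5).

The construction approximately inverts a Gaussian convolution. Series for this inversion go back to Eddington [13]. Corrected mixing densities were used in density estimation by Kruijer, Rousseau and van der Vaart [14], and for analytic densities by Scricciolo [15]. That idea is applied here to the maximized marginal likelihood, which varies with $N$ and is smooth only on part of the space. The lower bound starts from Stein's unbiased risk estimate [17].

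Section II states the problem. Section III constructs the estimator, Section IV gives the limits of matching, and Section V treats sensitivity. Section VI concludes. All proofs are in the Appendix.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathcal B(x,r)$ is a closed ball. The density of $\mathcal N(0,V)$ is $\varphi_V$, and $\widehat g$ is the Fourier transform of a function $g$. The positive constants $C,c$ may change between occurrences, but do not depend on $N$ or on the indices $j,d$. Statements involving $N$ are meant for all sufficiently large $N$.

## II. Preliminaries and Problem Statement

The data follow the model
$$Y=\Phi\theta_0+E,\qquad Y\in\mathbb R^N,\quad \theta_0\in\mathbb R^n,$$
and an estimator is assessed by $\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$.

**Assumption 1.** The order $n$ is fixed, $\Phi$ is deterministic with $\Phi^\top\Phi/N\to\Sigma\succ0$, and $E\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma^2>0$ known.

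The ML estimator $X=(\Phi^\top\Phi)^{-1}\Phi^\top Y$ is sufficient, and
$$X\sim\mathcal N(\theta_0,V),\qquad V=\sigma^2(\Phi^\top\Phi)^{-1},\qquad NV\to S:=\sigma^2\Sigma^{-1}.$$
With $Z\sim\mathcal N(0,I_n)$ and $W=V^{1/2}Z$, define the smoothing operator
$$Hg(x)=\mathbb E\,g(x+W)=(\varphi_V*g)(x).$$

### A. Bayes and empirical Bayes estimators

A *weighting function* is a function $\pi\ge0$ with $0<H\pi<\infty$ everywhere. Its generalized Bayes estimator is $\hat\theta^{\rm Bayes}(\pi)=\delta_\pi(X)$, where
$$\delta_\pi(x)=\frac{\int\theta\,\varphi_V(x-\theta)\pi(\theta)\,d\theta}{H\pi(x)}.$$
Let $\pi(\theta|\eta)$, $\eta\in\mathcal D_\eta\subset\mathbb R^{n_\eta}$, be an EB weighting family.

**Assumption 2.** The set $\mathcal D_\eta$ is compact. The function $\pi(\theta|\eta)$ is Borel in $\theta$, continuous in $\eta$, and has positive (possibly infinite) integral in $\theta$. For some $a>0$, it satisfies $0\le\pi(\theta|\eta)\le Ce^{a\|\theta\|^2}$.

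Put
$$m(x,\eta)=H[\pi(\cdot|\eta)](x),\qquad M(x)=\max_{\eta\in\mathcal D_\eta}m(x,\eta),$$
and let $\hat\eta(x)$ be any measurable maximizer. Up to a factor free of $\eta$, $m(X,\eta)$ is the marginal likelihood. The EB estimator is $\hat\theta^{\rm EB}=\delta_{\rm EB}(X)$, where $\delta_{\rm EB}(x)=\delta_{\pi(\cdot|\hat\eta(x))}(x)$.

The following lemma is a form of Tweedie's formula [5], [16].

**Lemma 1.** Under Assumptions 1–2,
$$\delta_\pi(x)=x+V\nabla\log H\pi(x),\qquad \delta_{\rm EB}(x)=x+Vb(x),$$
where $b(x):=\nabla_x\log m(x,\eta)|_{\eta=\hat\eta(x)}$ equals $\nabla\log M(x)$ almost everywhere. Each of the two rules equals $V\nabla\psi$ almost everywhere for some finite convex function $\psi$.

Write $f(\theta,\eta)=\log\pi(\theta|\eta)$, with subscripts denoting partial derivatives.

**Definition 1.** The family is *$C^k$* (respectively *analytic*) *at $\theta$* if it is positive and $C^k$ (real analytic) on an open neighborhood of $\{\theta\}\times\mathcal D_\eta$. A point $\theta$ is *regular* if the family is $C^3$ at $\theta$ and $f(\theta,\cdot)$ has a unique maximizer $\eta_\star(\theta)$, which is interior to $\mathcal D_\eta$ and satisfies $f_{\eta\eta}(\theta,\eta_\star(\theta))\prec0$.

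The regular points form an open set. Assumption 4 of [1] implies Assumption 2 and the regularity of $\theta_0$.

### B. Motivation and problem statement

A Bayes estimator will be compared with the EB estimator through
$$\mathrm{Gap}_N(\pi;\theta_0)=\mathrm{MSE}(\hat\theta^{\rm Bayes}(\pi))-\mathrm{MSE}(\hat\theta^{\rm EB}),$$
$$\mathrm{Dist}_N(\pi;\theta_0)=\big(\mathbb E\|\hat\theta^{\rm Bayes}(\pi)-\hat\theta^{\rm EB}\|^2\big)^{1/2}.$$
The XMSE of $\hat\theta$ is $\lim N^2[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(X)]$. Thus [1, Theorem 2] says that the envelope $\pi_\star(\theta)=\max_\eta\pi(\theta|\eta)$ satisfies
$$\mathrm{Gap}_N(\pi_\star;\theta_0)=o(N^{-2}).\tag{1}$$

By Lemma 1, the EB estimator smooths the family and then maximizes over $\eta$. The envelope estimator does the same two operations in the opposite order. They do not commute, which raises three questions.

- How large is the remainder in (1)?
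- How small can it be made with another weighting function?
- Does the improvement cost the local robustness of the envelope estimator?

## III. Design of Bayes Estimators Exponentially Close to EB Estimators

### A. Accuracy of fixed weighting functions

At a regular point, let
$$\mathcal V(\theta)=-f_{\theta\eta}f_{\eta\eta}^{-1}f_{\eta\theta}\big|_{\eta=\eta_\star(\theta)},\qquad v(\theta)=\operatorname{Tr}[S\mathcal V(\theta)].$$
The matrix $\mathcal V$ appears in [1, Theorem 1], where it measures the cost of estimating $\eta$.

**Theorem 1.** Let Assumptions 1–2 hold, let $\theta_0$ be regular, and let the family be $C^\infty$ at $\theta_0$.

1) With the right-hand sides evaluated at $\theta_0$,
$$N^2\,\mathrm{Dist}_N(\pi_\star;\theta_0)\to\tfrac12\|S\nabla v\|,$$
$$N^3\,\mathrm{Gap}_N(\pi_\star;\theta_0)\to\operatorname{Tr}(S^2\nabla^2v)+(\nabla\log\pi_\star)^\top S^2\nabla v.$$

2) If $\pi\le Ce^{a\|\theta\|^2}$ is independent of $N$, and is positive and $C^3$ near $\theta_0$, then
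$$N\,\mathrm{Dist}_N(\pi;\theta_0)\to\|S\nabla\log(\pi/\pi_\star)(\theta_0)\|.$$
If this limit vanishes throughout a neighborhood of $\theta_0$, the limits in 1) also hold for $\pi$.

Thus no fixed smooth weighting function achieves $\mathrm{Dist}_N=o(N^{-2})$ throughout an open ball of such points, unless $v$ is constant there.

**Example 1.** In ridge regression, $\pi(\cdot|\eta)=\varphi_{\eta I_n}$. Let $\Sigma=I_n$, and let $\|\theta_0\|^2/n$ be interior to $\mathcal D_\eta\subset(0,\infty)$. Near $\theta_0$, we have $\pi_\star\propto\|\theta\|^{-n}$ and $v=2n\sigma^2/\|\theta\|^2$. Hence
$$\mathrm{Gap}_N(\pi_\star;\theta_0)\sim\frac{16\,n\,\sigma^6}{\|\theta_0\|^4N^3}.$$
The envelope estimator is therefore worse than EB at third order, in every dimension.

### B. Design of weighting function

By Lemma 1, a solution of $H\pi=M$ would reproduce the EB estimator exactly. In general there is none, since $H\pi$ is analytic and $M$ need not be twice differentiable. We solve the equation approximately wherever $M$ is smooth.

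Let $\mathcal L_j$ be the Laguerre polynomial of degree $j$ and parameter $n/2-1$, and define
$$T_jg(\theta)=2^j\,\mathbb E\big[\mathcal L_j(\|Z\|^2/2)\,g(\theta+V^{1/2}Z)\big].$$
In particular, $T_0=H$.

**Lemma 2.** For every $j\ge0$, $|T_jg|\le C3^j[H(g^2)]^{1/2}$. If $p$ is a polynomial of degree less than $2J$, then $T_jp=0$ for $j\ge J$, and $H\sum_{j<J}T_jp=p$.

This suggests the series $\sum_jT_jM$, which may diverge or be negative. Both problems are removed by saturating its terms. With $\operatorname{sat}(u,t)=\max\{-t,\min\{u,t\}\}$, define
$$\pi_N=HM+\sum_{j=1}^N\operatorname{sat}\big(T_jM,\ \tau_j\,HM\big),\qquad \tau_j=\Big(\min\Big\{\frac13,\frac{j\log N}{N}\Big\}\Big)^{j}.\tag{2}$$
Since $\sum_j\tau_j\le1/2$,
$$\tfrac12HM\le\pi_N\le\tfrac32HM.\tag{3}$$
So $\pi_N$ is a positive weighting function. It is determined by the family, $N$ and $V$. It uses neither $Y$ nor $\theta_0$, and requires no knowledge of the regular set or the degree of smoothness.

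**Theorem 2.** Let Assumptions 1–2 hold, and let $\mathcal K$ be a compact set of regular points. The following bounds hold uniformly in $\theta_0\in\mathcal K$.

1) If the family is $C^k$ at every point of $\mathcal K$, where $3\le k<\infty$, then
$$\mathrm{Dist}_N(\pi_N;\theta_0)=O(N^{-(k+1)/2}),\qquad \mathrm{Gap}_N(\pi_N;\theta_0)=O(N^{-1-k/2}).$$

2) If the family is analytic at every point of $\mathcal K$, then
$$\mathrm{Dist}_N(\pi_N;\theta_0)+|\mathrm{Gap}_N(\pi_N;\theta_0)|\le e^{-cN}.$$

The case $k=3$ already gives equal XMSEs under the hypotheses of [1], without the global bounds on $\eta$-derivatives imposed there. For $C^\infty$ families, the two MSEs agree to every order in $1/N$.

### C. Case study: Gaussian and Student-$t$ families

The Gaussian family $\varphi_{P(\eta)}$ is analytic at every point if $P(\eta)\succ0$ is analytic near the compact set $\mathcal D_\eta$. This covers ridge regression, diagonal kernels, and the tuned-correlated kernel $[P]_{k,l}=s^2\alpha^{\max(k,l)}$ with $s>0$ and $0<\alpha<1$. The Student-$t$ family
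$$\pi(\theta|s)\propto s^{-n}\prod_{i=1}^n\Big(1+\frac{[\theta]_i^2}{\nu s^2}\Big)^{-(\nu+1)/2},\qquad s>0,$$
is also analytic at every point. For both families simulated in [1], the estimator $\hat\theta^{\rm Bayes}(\pi_N)$ is therefore exponentially close to EB at every point covered by [1, Theorem 2].

## IV. Limits of Matching

### A. A lower bound for all weighting functions

Some condition is needed for a lower bound, since the EB estimator of a one-member family is itself Bayes. It suffices that the best hyper-parameter changes regime at one point of $\mathbb R^n$.

**Definition 2.** Let the family be $C^3$ at $\theta_1$.

1) The point $\theta_1$ is a *tie* if the set
$$\mathcal G=\{f_\theta(\theta_1,\eta):\ \eta\text{ maximizes }f(\theta_1,\cdot)\}$$
has more than one element.

2) The point $\theta_1$ is a *boundary crossing* if $f(\theta_1,\cdot)$ has a unique maximizer $\eta_1$, the set $\mathcal D_\eta$ coincides near $\eta_1$ with a half-space $\{\beta^\top(\eta-\eta_1)\le0\}$, and at $(\theta_1,\eta_1)$,
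$$f_\eta=0,\qquad f_{\eta\eta}\prec0,\qquad f_{\theta\eta}f_{\eta\eta}^{-1}\beta\ne0.$$

**Theorem 3.** Let Assumptions 1–2 hold, and suppose that a tie or a boundary crossing exists. For every ball $\mathcal B\subset\mathbb R^n$ of positive radius, there is $C<\infty$ such that
$$\inf_\pi\ \sup_{\theta_0\in\mathcal B}|\mathrm{Gap}_N(\pi;\theta_0)|\ge e^{-CN}.$$
The infimum is over all weighting functions, and may also include all Borel measures with $0<\varphi_V*\pi<\infty$.

The ball need not contain the tie or crossing. The competitor $\pi$ may depend on $N$, $\Phi$ and $\mathcal B$, and no further smoothness or growth is required of it.

Crossings arise naturally in scale families
$$\pi(\theta|s,\alpha)=s^{-n}\pi_0(\theta/s\,|\,\alpha),\qquad \mathcal D_\eta=[\underline s,\overline s]\times\mathcal D_\alpha,\quad 0<\underline s<\overline s,\tag{4}$$
where the shape parameter $\alpha$ may be absent.

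**Corollary 3.1.** Let Assumptions 1–2 hold for (4), with $\pi_0$ positive and analytic near $\mathbb R^n\times\mathcal D_\alpha$. Suppose that at some regular point, $\eta_\star$ is also the unique maximizer over $(0,\infty)\times\mathcal D_\alpha$. Then, for every closed ball $\mathcal B$ of regular points with positive radius,
$$e^{-CN}\le\inf_\pi\sup_{\theta_0\in\mathcal B}|\mathrm{Gap}_N(\pi;\theta_0)|\le\sup_{\theta_0\in\mathcal B}|\mathrm{Gap}_N(\pi_N;\theta_0)|\le e^{-cN}.$$

**Remark 1.** The condition on $\eta_\star$ holds at every regular point for $P=s^2K$ with fixed $K\succ0$ and for the Student-$t$ family, because $f$ is then strictly concave in $\log s$ for $\theta\neq0$. For $P=s^2K(\alpha)$, it holds at a regular $\theta$ if $\underline s^2<\theta^\top K(\alpha)^{-1}\theta/n<\overline s^2$ for all $\alpha$. This is the range condition already assumed in [1, Remark 4].

### B. Behavior at ties

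Uniqueness of $\eta_\star(\theta_0)$ cannot be dropped from (1) or from Theorem 2. At a tie, matching fails in favor of the Bayes estimators, by factors that do not depend on the family.

**Theorem 4.** Let Assumptions 1–2 hold, and let $\theta_0$ be a tie. Put $h(u)=\max_{g\in\mathcal G}g^\top u$ and $\lambda=2\,\mathbb E[U^\top S\nabla h(U)]$, where $U\sim\mathcal N(0,S)$. Then $\lambda>0$, and
$$N^{3/2}[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(X)]\to\begin{cases}\lambda,&\hat\theta=\hat\theta^{\rm EB},\\ \lambda/\sqrt2,&\hat\theta=\hat\theta^{\rm Bayes}(\pi_\star),\\ \lambda/\sqrt3,&\hat\theta=\hat\theta^{\rm Bayes}(\pi_N).\end{cases}$$

## V. Local Sensitivity to Hyper-parameter Perturbations

Hyper-parameters enter (2) only through the maximum value $M$. For a measurable perturbation $\Delta(x)$, let $\pi_N^\Delta$ be given by (2) with $M$ replaced by
$$M^\Delta(x)=m(x,\hat\eta(x)+\Delta(x)).$$
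The following conditions parallel those of [1, Theorem 3].

**Assumption 3.**

1) For each $\theta$, $\pi(\theta|\cdot)$ is $C^2$ near $\mathcal D_\eta$, and its first two derivatives are bounded on $\mathcal D_\eta$ by $Ce^{a\|\theta\|^2}$.
2) For each $x$, the segment from $\hat\eta(x)$ to $\hat\eta(x)+\Delta(x)$ lies in $\mathcal D_\eta$, and the derivative of $m(x,\cdot)$ along it vanishes at $\hat\eta(x)$.

The last condition is automatic when $\hat\eta(x)$ is interior.

**Theorem 5.** Under Assumptions 1–3, for fixed sufficiently large $N$ and fixed data,
$$\|\hat\theta^{\rm Bayes}(\pi_N^\Delta)-\hat\theta^{\rm Bayes}(\pi_N)\|=O(\|\Delta\|_\infty^2)\quad\text{as }\|\Delta\|_\infty\to0.$$

**Remark 2.** As in [1], the constant depends on $N$ and the data. The bound proved here contains a factor $3^N$. If only the rate in Theorem 2.1 is wanted, the sum in (2) can be stopped at $j=\lceil k/2\rceil-1$. The same proofs apply, and that factor becomes a constant.

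## VI. Conclusion

This paper studied how closely a generalized Bayes estimator can reproduce the marginal likelihood EB estimator. The envelope of [1] leaves an MSE difference of order $N^{-3}$ already in ridge regression. A saturated deconvolution of the maximized marginal likelihood makes the difference exponentially small for analytic families. For standard scale families, no weighting function does better than exponential.

The constants in the two exponents of Corollary 3.1 have not been matched. The results are asymptotic, and no computational advantage is claimed, since evaluating $\pi_N$ requires averages of $M$. The sharp exponent and an efficient implementation remain open.

## Appendix

### A. Proof of Lemma 1 and auxiliary estimates

Three elementary facts are used throughout.

First, differentiating $\varphi_V$ and applying the Cauchy–Schwarz inequality gives
$$\|\nabla^lHg(x)\|\le CN^{l/2}[H(g^2)(x)]^{1/2},\qquad l=0,1,2.\tag{A.1}$$

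Second, fix $a',\rho>0$. Then $He^{a'\|\cdot\|^2}\le Ce^{2a'\|\cdot\|^2}$ and, uniformly for bounded $x$,
$$H^l\big[e^{a'\|\cdot\|^2}\mathbf 1_{\{\|\cdot-x\|>\rho\}}\big](x)\le e^{-cN},\qquad l=1,2,3.\tag{A.2}$$
In particular, $M\le Ce^{2a\|\cdot\|^2}$ and $\pi_N\le Ce^{4a\|\cdot\|^2}$.

Third, suppose that $q\ge-\epsilon$ and $\|\nabla^2q\|\le CN$ on a ball of fixed radius around $x$, and that $q(x)\le\epsilon\le1$. A step of length $\sqrt{\epsilon/N}$ against the gradient shows that
$$\|\nabla q(x)\|\le C\sqrt{N\epsilon}.\tag{A.3}$$

*Proof of Lemma 1.* The two formulas follow by differentiating under the integral. The function $H\pi(x)e^{x^\top V^{-1}x/2}$ is a Laplace transform, so its logarithm $\psi$ is convex, and $\delta_\pi=V\nabla\psi$. Likewise, $\log M+x^\top V^{-1}x/2$ is a finite supremum of convex functions. It is thus convex and differentiable almost everywhere. At a point $x$ of differentiability, $M-m(\cdot,\hat\eta(x))$ attains its minimum value zero. Hence $b(x)=\nabla\log M(x)$. ∎

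**Lemma A.1.** If $0\le\pi\le C_1e^{a'\|\cdot\|^2}$ and $\pi\ge c_1>0$ on a fixed ball, then $\|\delta_\pi(x)\|\le C(1+\|x\|)$, uniformly over such $\pi$.

*Proof.* The function $e^{-(x-\theta)^\top V^{-1}(x-\theta)/2}\pi(\theta)$ has integral at least $e^{-CN(1+\|x\|)^2}$. Let $R=K(1+\|x\|)$ with $K\ge2$. On $\{\|\theta\|>R\}$ we have $\|x-\theta\|\ge\|\theta\|/2$. The integral of $\|\theta\|$ times this function over that set is therefore at most $e^{-cNR^2}$. For large fixed $K$, it follows that $\|\delta_\pi(x)\|\le R+1$. ∎

If the family is $C^3$ at some point, Lemma A.1 applies to all its members, hence to $\delta_{\rm EB}$. It also applies to $\pi_\star$ and, by (3), to $\pi_N$. For these estimators, the event $\{\|X-\theta_0\|>\rho\}$ therefore contributes at most $e^{-cN}$ to the moments considered below.

Suppose that the family is $C^k$ at $\bar\theta$, with $k\ge3$. For small fixed $r>0$, put
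$$\tilde m(x,\eta)=\mathbb E\big[\pi(x+W|\eta)\mathbf 1_{\{\|W\|\le r\}}\big].$$
On a neighborhood of $\{\bar\theta\}\times\mathcal D_\eta$, we have $\tilde m\to\pi$ in $C^k$. Since the truncated $W$ has mean zero, also $\tilde m-\pi=O(1/N)$ in $C^1$. By (A.1)–(A.3), uniformly for $x$ near $\bar\theta$ and $\eta\in\mathcal D_\eta$,
$$|m-\tilde m|+\|\nabla_x(m-\tilde m)\|\le e^{-cN}.\tag{A.4}$$
Consequently, near $\bar\theta$,
$$M=\pi_\star+O(1/N),\qquad b(x)=f_\theta(x,\hat\eta(x))+O(1/N).\tag{A.5}$$

**Lemma A.2.** Let $\bar\theta$ be regular, and put $\tilde M=\max_\eta\tilde m(\cdot,\eta)$. On some ball $\mathcal B(\bar\theta,\rho)$ independent of $N$, we have $\tilde M\ge c$ and
$$|M-\tilde M|+\|\delta_{\rm EB}(x)-x-V\nabla\log\tilde M(x)\|\le e^{-cN}.\tag{A.6}$$
If the family is $C^k$ at $\bar\theta$, then $\tilde M$ is bounded in $C^k$ on this ball, uniformly in $N$. If it is analytic at $\bar\theta$, then $\tilde M$ extends holomorphically, with a uniform bound, to a fixed complex neighborhood of the ball.

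*Proof.* Choose a ball $\mathcal U\subset\mathcal D_\eta$ around $\bar\eta=\eta_\star(\bar\theta)$ on which $\nabla^2_{\eta\eta}\pi(x|\eta)\preceq-cI$ for $x$ near $\bar\theta$. By uniqueness of $\bar\eta$, compactness and uniform convergence, all maximizers of $\tilde m(x,\cdot)$ are interior to $\mathcal U$ when $x$ is near $\bar\theta$. On $\mathcal U$, this function is strongly concave, uniformly in $N$ and $x$. Its maximizer $\tilde\eta(x)$ is thus the unique zero of $\nabla_\eta\tilde m(x,\cdot)$ in $\mathcal U$.

Implicit differentiation bounds $\tilde\eta$ in $C^{k-1}$. The identity $\nabla\tilde M(x)=(\nabla_x\tilde m)(x,\tilde\eta(x))$ then bounds $\tilde M$ in $C^k$.

In the analytic case, for small $r$, the defining formula makes $\tilde m$ holomorphic on a fixed complex neighborhood of $(\bar\theta,\bar\eta)$, where it converges uniformly to $\pi$. Hence, for complex $x$ near $\bar\theta$, the map
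$$\eta\mapsto\eta-[\nabla^2_{\eta\eta}\pi(\bar\theta|\bar\eta)]^{-1}\nabla_\eta\tilde m(x,\eta)$$
is a $\frac12$-contraction of a fixed small complex ball around $\bar\eta$ into itself. Its fixed point is a uniform limit of holomorphic iterates and is real for real $x$. This extends $\tilde\eta$, and hence $\tilde M$.

The bound on $M-\tilde M$ follows from (A.4). The other bound in (A.6) follows by applying (A.3) to $q=\tilde M-m(\cdot,\hat\eta(x))$, after shrinking the ball. ∎

### B. Proof of Theorem 1

Near $\theta_0$, the envelope is $C^\infty$. As in the proof of [1, Theorem 2], differentiating $f_\eta(\theta,\eta_\star(\theta))=0$ gives
$$\nabla\log\pi_\star=f_\theta,\qquad \nabla^2\log\pi_\star=f_{\theta\theta}+\mathcal V.\tag{B.1}$$
Define $\tilde m_\star$ as $\tilde m$, with $\pi_\star$ in place of the family, and put $L=\frac12\operatorname{Tr}(V\nabla_x^2)$. Taylor expansion gives
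$$\tilde m=\pi+L\pi+O(N^{-2}),\qquad \tilde m_\star=\pi_\star+L\pi_\star+O(N^{-2}).$$
Strong concavity gives $\tilde\eta-\eta_\star=O(1/N)$. Since $\eta_\star$ is stationary,
$$\tilde M(x)=\pi_\star(x)+(L\pi)(x|\eta_\star(x))+O(N^{-2}).$$
By (B.1), uniformly near $\theta_0$,
$$D_N:=\log(\tilde m_\star/\tilde M)=\tfrac12\operatorname{Tr}(V\mathcal V)+O(N^{-2}).$$
The remainder is bounded in $C^8$ by Lemma A.2. The interpolation inequality $\|q\|_{C^2}\le C\|q\|_{C^0}^{3/4}\|q\|_{C^8}^{1/4}$ shows that it is $O(N^{-3/2})$ in $C^2$. Thus $ND_N\to v/2$ in $C^2$.

By (A.4), applied to $\pi_\star$, and (A.6),
$$\delta_{\pi_\star}-\delta_{\rm EB}=V\nabla D_N+O(e^{-cN})$$
near $\theta_0$. This gives the limit for $\mathrm{Dist}_N$. Now multiply $D_N$ by a fixed smooth cutoff that equals one near $\theta_0$. Expanding the squares yields
$$\mathrm{Gap}_N=2\,\mathbb E[(X-\theta_0)^\top V\nabla D_N(X)]+2\,\mathbb E[\nabla\log\tilde M(X)^\top V^2\nabla D_N(X)]+O(N^{-4}).$$
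By Gaussian integration by parts, the first expectation equals $\mathbb E\operatorname{Tr}[V^2\nabla^2D_N(X)]$. This proves 1).

For 2), $\tilde M\to\pi_\star$ uniformly and is bounded in $C^3$, so it converges in $C^1$. Together with (A.4) for $\pi$ and (A.6), this gives $N(\delta_\pi-\delta_{\rm EB})\to S\nabla\log(\pi/\pi_\star)$ uniformly near $\theta_0$. If the limit vanishes on a neighborhood, then $\pi$ is locally a constant multiple of $\pi_\star$, and the proof of 1) applies to it. ∎

### C. Proof of Lemma 2

The polynomials $\mathcal L_j$ are orthogonal for the law of $\|Z\|^2/2$. By [18, Section 5.1],
$$\mathbb E\,\mathcal L_j(\|Z\|^2/2)^2=\binom{j+n/2-1}{j},\qquad \sum_{j\ge0}t^j\mathcal L_j(s)=(1-t)^{-n/2}e^{-ts/(1-t)}\quad(|t|<1).$$
The binomial coefficient grows at most polynomially in $j$. The bound on $T_jg$ therefore follows from the Cauchy–Schwarz inequality.

The generating series converges in $L^2$, and $\sum_jt^j\mathcal L_j(\|z\|^2/2)\varphi_I(z)=\varphi_{(1-t)I}(z)$. Hence, for a polynomial $p$,
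$$\sum_{j\ge0}(t/2)^jT_jp=\varphi_{(1-t)V}*p=e^{(1-t)L}p,\qquad|t|<1,$$
where the exponential series terminates. If $\deg p<2J$, the right-hand side is a polynomial in $t$ of degree less than $J$. Thus $T_jp=0$ for $j\ge J$, and the identity extends to all $t$. At $t=2$ it gives $\sum_{j<J}T_jp=e^{-L}p$. Finally, $H=e^L$ on polynomials. ∎

### D. Proof of Theorem 2

Fix $\bar\theta\in\mathcal K$, take $\rho$ from Lemma A.2, and put $\mathcal B_i=\mathcal B(\bar\theta,2^{-i}\rho)$. By compactness, it suffices to treat $\theta_0\in\mathcal B_3$.

*a) Polynomial approximation.* In the $C^k$ case, call an integer $d$ *allowed* if $1\le d\le k$. In the analytic case, every $d\ge1$ is allowed. For $y\in\mathcal B_1$ and allowed $d$, let $p_{y,d}$ be the Taylor polynomial of $\tilde M$ at $y$ of degree $d-1$.

By Lemma A.2 and Taylor's theorem, or Cauchy's estimates in the analytic case, there is $\rho_1>0$ such that
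$$|\tilde M-p_{y,d}|(y+u)\le(C\|u\|)^d\quad\text{for }\|u\|\le\rho_1,$$
$$|p_{y,d}(y+u)|\le(C\|u\|)^d\quad\text{for }\|u\|>\rho_1.$$
Thus, for all $u$,
$$|M-p_{y,d}|(y+u)\le(C\|u\|)^d+e^{-cN}+M(y+u)\mathbf 1_{\{\|u\|>\rho_1\}}.$$
Using $\mathbb E\|Z\|^{2d}\le((n+2)d)^d$ and (A.2), we obtain constants $C_0,c_0$ with
$$\big[H^l\big((M-p_{y,d})^2\big)(y)\big]^{1/2}\le e_d:=(C_0d/N)^{d/2}+e^{-c_0N},\qquad l=1,2.\tag{D.1}$$
If $d\le2j$, then $T_jp_{y,d}=0$. Lemma 2 then gives
$$|T_jM|\le C3^je_d\quad\text{on }\mathcal B_1.\tag{D.2}$$

*b) The first terms are not saturated.* Let $0<\kappa<1/e$ satisfy $\kappa\log(1/\kappa)\le c_0$. For $1\le j\le\kappa N$,
$$e^{-c_0N}\le\kappa^{\kappa N}\le(j/N)^j.$$
Also $HM\ge c$ on $\mathcal B_1$. Hence there is $C_1$, independent of $\kappa$, such that
$$3^je_{2j}+\frac{|T_jM|}{HM}\le\Big(\frac{C_1j}{N}\Big)^j\quad\text{on }\mathcal B_1\tag{D.3}$$
whenever $1\le j\le\kappa N$ and $2j$ is allowed. Decrease $\kappa$ so that $C_1\kappa\le1/3$. Once $\log N\ge C_1$, the right-hand side is at most $\tau_j$. These terms of (2) therefore equal $T_jM$ on $\mathcal B_1$.

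*c) The remaining terms are small.* Set
$$(J,d,\varepsilon_N)=\begin{cases}(\lceil k/2\rceil,\ k,\ N^{-k/2})&\text{in the }C^k\text{ case},\\ (\lfloor\kappa N\rfloor,\ 2J,\ 3^{-J})&\text{in the analytic case}.\end{cases}$$
In both cases $d\le2J$, step b) covers all $1\le j<J$, and $3^Je_d\le C\varepsilon_N$. In the analytic case, the last bound is (D.3) at $j=J$.

In the analytic case, the terms of (2) with $j\ge J$ have total size at most $C\sum_{j\ge J}3^{-j}\le C\varepsilon_N$ on $\mathcal B_1$.

In the $C^k$ case, the term $j=J$ is $O(\varepsilon_N)$ by (D.2). For fixed $i\ge1$,
$$\sum_{j\ge i}\tau_j\le\sum_{j\ge i}\Big(\frac{j\log N}{N}\Big)^i3^{i-j}=O\big((\log N/N)^i\big).\tag{D.4}$$
Taking $i=J+1$ shows that the later terms total $o(\varepsilon_N)$.

In both cases, therefore,
$$\Big|\pi_N-\sum_{j<J}T_jM\Big|\le C\varepsilon_N\quad\text{on }\mathcal B_1.\tag{D.5}$$
Outside $\mathcal B_1$, the left-hand side is at most $C3^Je^{4a\|\cdot\|^2}$, by (3) and Lemma 2.

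*d) Comparison of the estimators.* Fix $y\in\mathcal B_2$, and put $p=p_{y,d}$ and
$$R=\pi_N-\sum_{j<J}T_jp=\Big(\pi_N-\sum_{j<J}T_jM\Big)+\sum_{j<J}T_j(M-p).$$
Bound the first part by (D.5) and (A.2). Bound the second by Lemma 2 and (D.1) with $l=2$. This gives
$$[H(R^2)(y)]^{1/2}\le C\big(\varepsilon_N+3^Je^{-cN}+3^Je_d\big),$$
where $c$ does not depend on $\kappa$. Choosing $\kappa$ also so that $2\kappa\log3\le c$ makes the right-hand side $O(\varepsilon_N)$.

By Lemma 2, $HR=H\pi_N-p$. The polynomial $p$ has the same value and gradient at $y$ as $\tilde M$. Hence (A.1) gives, on $\mathcal B_2$,
$$|H\pi_N-\tilde M|\le C\varepsilon_N,\qquad\|\nabla H\pi_N-\nabla\tilde M\|\le C\sqrt N\,\varepsilon_N.$$
By Lemma 1 and (A.6),
$$\|\delta_{\pi_N}-\delta_{\rm EB}\|\le CN^{-1/2}\varepsilon_N+e^{-cN}\quad\text{on }\mathcal B_2.$$
By Lemma A.1, a bound of the same form holds for $\mathrm{Dist}_N(\pi_N;\theta_0)$ when $\theta_0\in\mathcal B_3$. Finally, (A.6) gives $\mathrm{MSE}(\hat\theta^{\rm EB})=O(1/N)$, so
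$$|\mathrm{Gap}_N|\le\mathrm{Dist}_N\,(CN^{-1/2}+\mathrm{Dist}_N).$$
Both parts of the theorem follow. ∎

### E. The EB rule near a tie or a boundary crossing

**Lemma E.1.** Let $\ell=N^{-1/2}$ or $\ell=N^{-3/4}$. Put $(\gamma,b_0)=(0,0)$ if $\theta_1$ is a tie, and $(\gamma,b_0)=(1,f_\theta(\theta_1,\eta_1))$ if it is a boundary crossing. There is a locally Lipschitz function $h$, of polynomial growth but not a polynomial, such that
$$\ell^{-\gamma}[b(\theta_1+\ell u)-b_0]\to\nabla h(u)\quad\text{for almost every }u.\tag{E.1}$$
The left-hand side is bounded in norm by $C(1+\|u\|)^3$. At a tie, $h(u)=\max_{g\in\mathcal G}g^\top u$.

*Proof.* Put $x=\theta_1+\ell u$, and fix a small $\rho>0$. If $\ell\|u\|>\rho$, Lemma A.1 gives $\|b(x)-b_0\|\le CN\ell\|u\|\le C\ell\|u\|^3$. It remains to treat $\ell\|u\|\le\rho$.

*a) Tie.* Boundedness follows from (A.5). For fixed $u$, uniformly in $\eta$,
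$$\log m(x,\eta)=f(\theta_1,\eta)+\ell\,u^\top f_\theta(\theta_1,\eta)+o(\ell).$$
Compare $\hat\eta(x)$ with the maximizers of $f(\theta_1,\cdot)$. Every limit point $\eta'$ of $\hat\eta(x)$ is such a maximizer and satisfies $u^\top f_\theta(\theta_1,\eta')=h(u)$. Where the convex function $h$ is differentiable, this forces $f_\theta(\theta_1,\eta')=\nabla h(u)$. Now (A.5) gives (E.1). The function $h$ is positively homogeneous of degree one and is not linear, so it is not a polynomial.

*b) Boundary crossing.* Put $A=-f_{\eta\eta}$ and $G=f_{\theta\eta}$, evaluated at $(\theta_1,\eta_1)$. Write $\eta=\eta_1+\ell\zeta$. By (A.4) and the $C^1$ bound on $\tilde m-\pi$, for $\eta$ near $\eta_1$,
$$\ell^{-2}\log\frac{m(x,\eta)}{m(x,\eta_1)}=u^\top G\zeta-\tfrac12\zeta^\top A\zeta+O\Big(\ell\|\zeta\|(\|u\|+\|\zeta\|)^2+\frac{\|\zeta\|}{N\ell}+e^{-cN}\Big).$$
Let $\hat\zeta=(\hat\eta(x)-\eta_1)/\ell$. By uniqueness of $\eta_1$, $\ell\|\hat\zeta\|$ is as small as desired when $\rho$ is small and $N$ is large. The left-hand side is nonnegative at $\hat\zeta$, so $\|\hat\zeta\|\le C(1+\|u\|)$.

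Since $N\ell\to\infty$, for fixed $u$ the vector $\hat\zeta$ converges to the maximizer $\zeta(u)$ of $u^\top G\zeta-\frac12\zeta^\top A\zeta$ over $\{\beta^\top\zeta\le0\}$. By (A.5), the left-hand side of (E.1) is $O(1+\|u\|)$ and tends to $f_{\theta\theta}u+G\zeta(u)$. This is the gradient of
$$h(u)=\tfrac12u^\top(f_{\theta\theta}+GA^{-1}G^\top)u-\frac{\max\{0,u^\top GA^{-1}\beta\}^2}{2\beta^\top A^{-1}\beta},$$
which is not a polynomial because $GA^{-1}\beta\ne0$. ∎

### F. Proof of Theorem 3

Suppose that the claim fails. Then, along a subsequence, there are $K_N\to\infty$ and weighting functions or measures $\pi=\pi^{(N)}$ with
$$\sup_{\theta_0\in\mathcal B}|\mathrm{Gap}_N(\pi;\theta_0)|\le e^{-K_NN}.\tag{F.1}$$
Let $\theta_c$ be the center of $\mathcal B$, let $\theta_1$ be the tie or crossing, and put $\ell=N^{-3/4}$. We show that the unbiased risk estimates of the two rules must agree near $\theta_1$ on the scale $\ell$. On that scale, one of them is singular and the other is smooth.

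*a) The MSE as a smoothed positive measure.* For a rule $\delta=V\nabla\psi$ with $\psi$ convex, define the nonnegative measure
$$\mu=2\operatorname{Tr}(V^2\nabla^2\psi)+\|\delta(x)-x\|^2dx,$$
where the Hessian is taken in the sense of distributions. For smooth compactly supported $g$,
$$\int g\,d\mu=\int\big[-2\nabla g^\top V\delta+g\,\|\delta-x\|^2\big]dx.\tag{F.2}$$
If the MSE at $\theta_0$ is finite, increasing smooth cutoffs extend (F.2) to $g=\varphi_V(\cdot-\theta_0)$. This gives Stein's identity in the form
$$\mathrm{MSE}(\delta(X))+\operatorname{Tr}V=\int\varphi_V(x-\theta_0)\,\mu(dx).\tag{F.3}$$
Let $\mu_\pi$ and $\mu_{\rm EB}$ be the measures of the two rules. For each, put $\nu=\varphi_V(\cdot-\theta_c)\mu$.

*b) Agreement of Fourier transforms.* For a real unit vector $e$, define
$$\Lambda(z)=\int\exp\{Nz\,e^\top(x-\theta_c)\}\,\nu(dx).$$
For real $z$, this is $\exp\{N^2z^2e^\top Ve/2\}$ times the right-hand side of (F.3) at $\theta_0=\theta_c+zNVe$. Choose $r>0$ so that this point lies in $\mathcal B$ for all $|z|\le r$.

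Both MSEs are bounded on $\mathcal B$, by Lemma A.1 and (F.1). As $\nu\ge0$, we have $|\Lambda(z)|\le\Lambda(\operatorname{Re}z)$. Hence, for suitable $C$, the function $F=e^{-CN}(\Lambda_\pi-\Lambda_{\rm EB})$ is holomorphic for $|\operatorname{Re}z|<r$ and continuous on the closed strip. It satisfies $|F|\le1$ there, and $|F|\le e^{-K_NN}$ on $[-r,r]$.

The two-constants theorem [19, Section 4.3] states that a holomorphic function bounded by one on a domain, and by $\epsilon$ on part of its boundary, is bounded by $\epsilon^{\omega(z)}$, where $\omega$ is the harmonic measure of that part. Apply it on the upper half-strip and evaluate at $z\in i[0,K]$. For every fixed $K$, we obtain $\omega_K>0$ such that
$$|\widehat\nu_\pi(\xi)-\widehat\nu_{\rm EB}(\xi)|\le e^{CN-\omega_KK_NN}\qquad\text{for }\|\xi\|\le KN.\tag{F.4}$$

*c) Transfer to $\theta_1$.* Let $\chi$ be either the constant one or a fixed Schwartz function with compactly supported Fourier transform. Put
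$$g_\chi(x)=e^{-(x-\theta_1)^\top V^{-1}(x-\theta_1)}\,\chi\big((x-\theta_1)/\ell\big).$$
Completing the square gives
$$Q(x):=\frac{g_\chi(x)}{\varphi_V(x-\theta_c)}=a_N\,\varphi_V(x-2\theta_1+\theta_c)\,\chi\big((x-\theta_1)/\ell\big),\qquad 0<a_N\le e^{CN}.$$
The last factor is the Fourier transform of a measure of bounded total variation supported in $\{\|\xi\|\le CN^{3/4}\}$. Therefore $|\widehat Q|\le e^{CN}$ everywhere, and $|\widehat Q(\xi)|\le e^{CN-c\|\xi\|^2/N}$ for $\|\xi\|\ge N$.

The measures $\nu$ have bounded mass. Fourier inversion and (F.4) give, for fixed $K\ge1$,
$$\Big|\int g_\chi\,d(\mu_\pi-\mu_{\rm EB})\Big|\le e^{CN}\big(K^ne^{-\omega_KK_NN}+e^{-cK^2N}\big),$$
with $C,c$ independent of $K$. Taking first $K$ and then $N$ large yields
$$\Big|\int g_\chi\,d(\mu_\pi-\mu_{\rm EB})\Big|\le e^{-N}.\tag{F.5}$$

*d) The EB measure is singular on the scale $\ell$.* By Lemma A.1, (F.2) extends to Schwartz functions $g$ for the EB rule. It reads
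$$\int g\,d\mu_{\rm EB}=\int\big[2g\operatorname{Tr}V-2\nabla g^\top V^2b+g\|Vb\|^2\big]dx.\tag{F.6}$$
Take $h$ and $\gamma$ from Lemma E.1. There is a possibly complex-valued $\chi$ with $\widehat\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ and
$$I:=\int\nabla\chi^\top S^2\nabla h\,du\ne0.$$
Otherwise, since $\xi^\top S^2\xi>0$ for $\xi\ne0$, the tempered distribution $\widehat h$ would be supported at the origin, and $h$ would be a polynomial. Fix this $\chi$. All its moments vanish.

Put $\chi_N(u)=\chi(u)e^{-\ell^2u^\top V^{-1}u}$. Since $\ell^2V^{-1}=O(N^{-1/2})$, expanding the exponential gives $\int\chi_N=O(N^{-2})$. Also $\chi_N\to\chi$ and $\nabla\chi_N\to\nabla\chi$ pointwise, with the common bound $C(|\chi|+\|\nabla\chi\|)$. With $b$ evaluated at $\theta_1+\ell u$, (F.6) becomes
$$\ell^{-n}\int g_\chi\,d\mu_{\rm EB}=O(N^{-3})-\frac2\ell\int\nabla\chi_N^\top V^2(b-b_0)\,du+\int\chi_N\|Vb\|^2du.$$
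Multiply by $N^2\ell^{1-\gamma}$, and use Lemma E.1 with dominated convergence. The middle term tends to $-2I$. The last term tends to zero: at a tie because $\ell\to0$, and at a crossing because $\int\chi=0$. Hence
$$\Big|\ell^{-n}\int g_\chi\,d\mu_{\rm EB}\Big|\ge cN^{-2}.\tag{F.7}$$

*e) The Bayes measure is smooth on the scale $\ell$.* Let $\Psi$ be the logarithm of the moment generating function of $V^{-1/2}(\theta-\theta_1)$ under the posterior for $\pi$ given $X=\theta_1$. It is finite and convex, and $\Psi(0)=0$. At $x=\theta_1+V^{1/2}z$, we have $\delta_\pi(x)=\theta_1+V^{1/2}\nabla\Psi(z)$. The density of $\mu_\pi$ at this point is
$$w(z)=2\operatorname{Tr}[V\nabla^2\Psi(z)]+\|V^{1/2}(\nabla\Psi(z)-z)\|^2.$$

Let $g_1$ be the test function of step c) for the constant one. Since $b$ is bounded near $\theta_1$, (F.6) gives $\int g_1\,d\mu_{\rm EB}=O(N^{-1-n/2})$. By (F.5), the same holds for $\mu_\pi$. That is,
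$$\int e^{-\|z\|^2}w(z)\,dz\le C/N.\tag{F.8}$$
It follows that $\int_{\|z\|\le3}\|\nabla\Psi\|\,dz\le C$.

For $\|z\|\le2$ and $\|y\|\le1$, convexity gives
$$y^\top\nabla\Psi(z)\le y^\top\nabla\Psi(z+y)\le\|\nabla\Psi(z+y)\|.$$
Integrating over the half-ball where the left-hand side is nonnegative shows that $\|\nabla\Psi(z)\|\le C$. Thus $|\Psi|\le C$ on $\mathcal B(0,2)$.

The moment generating function $e^\Psi$ is entire, and its modulus at $z+iy$ is at most $e^{\Psi(z)}$. By Cauchy's estimates, each of its derivatives is bounded on $\mathcal B(0,1)$, uniformly in $N$. Since $e^\Psi\ge c$ there, the same holds for $\Psi$, and hence for $\tilde w(z):=e^{-\|z\|^2}w(z)$.

Now
$$\ell^{-n}\int g_\chi\,d\mu_\pi=\int\chi(u)\,\tilde w(\ell V^{-1/2}u)\,du,\qquad\|\ell V^{-1/2}\|\le CN^{-1/4}.$$
Because the moments of $\chi$ vanish, we may subtract from $\tilde w$ its Taylor polynomial of degree 11 at zero. The difference is bounded by $C\|z\|^{12}+\tilde w(z)\mathbf 1_{\{\|z\|>1\}}$. Using (F.8) for the second term,
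$$\Big|\ell^{-n}\int g_\chi\,d\mu_\pi\Big|\le CN^{-3}+CN^{n/4}\sup_{\|u\|\ge cN^{1/4}}|\chi(u)|=O(N^{-3}).$$
This contradicts (F.5) and (F.7). ∎

### G. Proof of Corollary 3.1

The upper bound is Theorem 2. For the lower bound, let $\bar\theta$ be the regular point in the hypothesis, with maximizer $(s_0,\alpha_0)$. For $t>0$,
$$f(t\bar\theta,(ts,\alpha))=f(\bar\theta,(s,\alpha))-n\log t.$$
So $(ts_0,\alpha_0)$ is the unique maximizer at $t\bar\theta$ over $(0,\infty)\times\mathcal D_\alpha$, and it satisfies $f_\eta=0$ and $f_{\eta\eta}\prec0$.

Take $t=\overline s/s_0$. Near $(\overline s,\alpha_0)$, the set $\mathcal D_\eta$ is a half-space with $\beta=(1,0,\dots,0)^\top$. Differentiating $f_\eta(t\bar\theta,(ts_0,\alpha_0))=0$ in $t$ gives $f_{\eta\theta}\bar\theta+s_0f_{\eta\eta}\beta=0$. Hence
$$\bar\theta^\top f_{\theta\eta}f_{\eta\eta}^{-1}\beta=-s_0\ne0.$$
Thus $t\bar\theta$ is a boundary crossing, and Theorem 3 applies. ∎

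### H. Proof of Theorem 4

Write $X=\theta_0+W$, and put $\bar h(\theta)=\pi_\star(\theta_0)[1+h(\theta-\theta_0)]$. The first-order expansion of $f$ in $\theta$ is uniform on the compact set $\mathcal D_\eta$. Maximizing it gives $\pi_\star(\theta)=\bar h(\theta)+o(\|\theta-\theta_0\|)$.

By (A.5), $M=\pi_\star+O(1/N)$ near $\theta_0$. By (D.4), $\pi_N=HM\,[1+O(\log N/N)]$. Jensen's inequality and (A.2) therefore give
$$H^2\big((\pi_\star-\bar h)^2\big)(\theta_0)+H^2\big((\pi_N-H\bar h)^2\big)(\theta_0)=o(1/N).\tag{H.1}$$

Number the three estimators $j=0,1,2$ in the order of the statement, and write them as $X+Vs_j$. Then
$$s_j-(H^j\nabla h)(W)\to0\quad\text{in }L^2.$$
For $j=0$, this is Lemma E.1 with $\ell=N^{-1/2}$. For $j=1,2$, it follows from Lemma 1, (A.1) and (H.1). Indeed, the denominators $H\pi_\star(X)$ and $H\pi_N(X)$ tend to $\pi_\star(\theta_0)$ in probability and are bounded below near $\theta_0$, while Lemma A.1 controls the remaining event.

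Since $\nabla h$ is bounded,
$$\mathrm{MSE}(X+Vs_j)-\operatorname{Tr}V=2\,\mathbb E[W^\top V\nabla h(W+W_j)]+o(N^{-3/2}),$$
where $W_j\sim\mathcal N(0,jV)$ is independent of $W$. We have $\mathbb E[W\mid W+W_j]=(W+W_j)/(j+1)$, and $\nabla h$ is homogeneous of degree zero. The expectation therefore equals $(j+1)^{-1/2}\,\mathbb E[W^\top V\nabla h(W)]$, which gives the three limits.

Finally, integration by parts gives $\lambda=2\int\varphi_S\operatorname{Tr}(S^2\nabla^2h)$. This is positive because $h$ is convex and not affine. ∎

### I. Proof of Theorem 5

Taylor's formula along the segment and Assumption 3 give
$$|M^\Delta(x)-M(x)|\le C\|\Delta\|_\infty^2e^{2a\|x\|^2}.$$
The function $\operatorname{sat}$ is 1-Lipschitz in each argument. By Lemma 2,
$$|\pi_N^\Delta(\theta)-\pi_N(\theta)|\le C3^N\|\Delta\|_\infty^2e^{4a\|\theta\|^2}.$$
For large $N$, the function $(1+\|\theta\|)e^{4a\|\theta\|^2}\varphi_V(X-\theta)$ is integrable. So the numerator and the denominator of $\delta_{\pi_N}(X)$ each change by $O(\|\Delta\|_\infty^2)$. The unperturbed denominator is positive, and the claim follows. ∎
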